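# Failure of the Sard property for piecewise smooth ODE flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study losses defined by parametrized ordinary differential equations (ODEs) with piecewise $C^\infty$ data, such as ReLU neural ODEs with smooth time dependent weights. These data have the Sard property, and so does every explicit discretization of the loss. We show that the loss itself need not have it. Our main result is that one fixed system with three ReLU units and $C^\infty$ coefficients generates exactly every lacunary Fourier series of smoothness greater than two. This gives a loss with three parameters whose critical values fill an interval. It also gives a loss with three parameters on which the adjoint gradient method, with vanishing steps and exact gradients, has oscillating values and noncritical accumulation points. Neither phenomenon can occur with two parameters. Hence, for piecewise smooth data, the weak convergence guarantee of Marx and Pauwels can be upgraded to the usual one exactly when there are at most two parameters.

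## 1 Introduction

### 1.1 General context

Given $T>0$ and $\bar z\in\mathbb R^p$, we are interested in the following function of $\theta\in\mathbb R^m$:

$$L(\theta)=\int_0^T\ell(Z(t))\,dt+\ell_T(Z(T)),\qquad \dot Z(t)=H(Z(t),\theta),\quad Z(0)=\bar z. \tag{1}$$

Marx and Pauwels [12] proved that path differentiability passes from the data $H,\ell,\ell_T$ to $L$, and that the adjoint method computes elements of a conservative gradient $D_L$. They applied this to the small step method

$$\theta_{k+1}\in\theta_k-\alpha_kD_L(\theta_k),\qquad \alpha_k>0,\quad \alpha_k\to0,\quad \sum_k\alpha_k=\infty. \tag{2}$$

By [12, Corollary 7], the *essential* accumulation points of a bounded sequence (2) are critical. These are the points near which the sequence spends a nonnegligible fraction of its time.

The usual guarantee is stronger: $L(\theta_k)$ converges and all accumulation points are critical. It holds if $L$ has the *Sard property*, meaning that its critical values form a null set. Conditions of this type are left for future research in [12, Section 6.3].

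### 1.2 The Sard property of the loss

One can defeat the Sard property by choosing a pathological $\ell_T$, but this says nothing about ODEs. We therefore consider piecewise $C^\infty$ data. This class is stable under composition and has the Sard property in every dimension [1, 16]. In particular, so does every explicit Runge–Kutta discretization of (1). Our first question is the following.

> Does the loss of a piecewise smooth ODE inherit the Sard property of its data?

The answer is yes for $m\le2$ (Theorem 3) and no for $m\ge3$ (Theorem 2). With $\sigma(u)=\max(u,0)$, the counterexample has the form

$$\begin{aligned}
\dot z_1&=\sigma\big(\langle a(t),\theta\rangle+b_1(t)-z_1\big)-\sigma\big(\langle a(t),\theta\rangle+b_2(t)-z_1\big),\\
\dot z_2&=c_1(t)\,\sigma\big(\langle a(t),\theta\rangle+b_1(t)-z_1\big),\\
\dot z_3&=c_2(t)\,\sigma(z_2),
\end{aligned}\tag{3}$$

where $z(0)=0$, $L(\theta)=z_3(1)$, and the coefficients $\mathbf c=(a,b_1,b_2,c_1,c_2)$ are $C^\infty$ on $[0,1]$.

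It comes from an exact representation result, Theorem 1. For instance, if $P$ is smooth and periodic and $s>2$, then the Weierstrass type series $\sum_n2^{-sn}P(2^n\theta)$ is, on any given ball, the loss of a system (3). The threshold $2$ cannot be lowered.

### 1.3 Convergence of the small step method

The Sard property is only a sufficient condition for the usual guarantee, so a second question remains.

> For piecewise smooth data, are all accumulation points of a bounded sequence (2) critical?

The threshold is the same. For $m\le2$ the answer is yes, and the values converge (Corollary 1). For $m=3$, Theorem 4 gives a bounded sequence with oscillating values and noncritical accumulation points. It satisfies $D_L(\theta_k)=\{\nabla L(\theta_k)\}$ for all $k$, so the failure is not caused by spurious outputs of the adjoint method.

### 1.4 Related work

The closest result is due to Ríos-Zertuche [14], following [7, 9]. He constructed a path differentiable function on the plane with a subgradient sequence that climbs a critical curve of Whitney's type [18] and returns along a noncritical slope. We borrow this loop. His function fails the Sard property from the outset and is not piecewise smooth. By Theorem 3, it is not the loss of any piecewise $C^2$ problem either. In our examples the pathology is created by the flow.

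On the positive side, Barbet, Dambrine and Daniilidis [1] proved the Sard property for continuous selections of smooth functions. Traoré [16] recently developed the corresponding conservative calculus and convergence theory. Theorems 2 and 4 show that these Sard and convergence results do not pass from finite compositions to neural ODEs [8].

The proof of Theorem 1 uses several known ideas:

- digit extraction and the generation of oscillations by depth [2, 15], which also underlie the approximation of Takagi and Weierstrass functions by deep networks [10];
- erasing an intermediate result by running its computation backward [4];
- computing in registers that are already occupied [5].

The difficulty here is to obtain an exact identity at infinite depth, with an invertible flow of fixed dimension and coefficients that remain $C^\infty$.

Theorem 3 adapts the calculus of differences of convex functions [11, 17] to flows. It then relies on the planar Sard theorem of Landis, proved in full by Pavlica and Zajíček [13].

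### 1.5 Organization

Section 2 fixes the setting. Section 3 shows how to compute with (3), and Section 4 proves the representation theorem. Section 5 treats the Sard property and Section 6 the small step method. Section 7 discusses the scope of the results. Two auxiliary lemmas are proved in Appendix A.

## 2 Notation and definitions

**Notation.** Smooth means $C^\infty$, and periodic means invariant under integer translations. The Euclidean norm is $\|\cdot\|$, and $e_1,e_2,e_3$ is the canonical basis of $\mathbb R^3$. A function is *DC* if it is a difference of two convex functions.

**Piecewise smooth problems.**

**Definition 1.** A continuous function $u:\mathbb R^n\to\mathbb R$ is *piecewise $C^k$* if there are finitely many $C^k$ functions $u_i:\mathbb R^n\to\mathbb R$ with $u(x)\in\{u_i(x)\}_i$ for all $x$. The piece $u_i$ is *active* at $x$ if $u_i(x)=u(x)$. Problem (1) is *piecewise $C^k$* if $H$ is Lipschitz and $\ell$, $\ell_T$ and the components of $H$ are piecewise $C^k$.

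We only use (3) for $\theta$ in a ball. To write it in the form (1), add time as a state and multiply the vector field by a smooth compactly supported function equal to $1$ near all relevant trajectories. The resulting problem is piecewise $C^\infty$.

**Conservative gradients.** Let $D$ be a locally bounded set valued map with closed graph and nonempty values. It is a *conservative gradient* of a locally Lipschitz function $u$ if, for every absolutely continuous curve $\gamma$ and almost every $t$,

$$(u\circ\gamma)'(t)=\langle w,\dot\gamma(t)\rangle\quad\text{for all }w\in D(\gamma(t)).$$

In that case $D=\{\nabla u\}$ almost everywhere, and $\operatorname{conv}D$ contains the Clarke subdifferential everywhere [6, Theorem 1, Corollary 1]. Conservative Jacobians are defined in the same way.

For a piecewise $C^1$ function, the convex hull of the active gradients is conservative. Indeed, two absolutely continuous functions have the same derivative almost everywhere on the set where they agree.

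We fix convex valued conservative Jacobians $J_H$ (bounded), $D_\ell$ and $D_{\ell_T}$ whose rows lie in these convex hulls. The Clarke Jacobians are one possible choice, and our results hold for every choice. The sensitivity inclusion is

$$\dot M=J_zM+J_\theta,\qquad (J_z(t)\ \ J_\theta(t))\in J_H(Z(t),\theta),\qquad M(0)=0. \tag{4}$$

The set $D_L(\theta)$ consists of the vectors $\int_0^TM(t)^\top w(t)\,dt+\tilde M(T)^\top w_T$, where $M$ and $\tilde M$ solve (4), $w(t)\in D_\ell(Z(t))$ is measurable, and $w_T\in D_{\ell_T}(Z(T))$. It is a conservative gradient of $L$ and contains the outputs of the adjoint method [12, Corollaries 4–6]. We set

$$\mathrm{crit}_L=\{\theta:\ 0\in\operatorname{conv}D_L(\theta)\}.$$

The *Sard property* means that $L(\mathrm{crit}_L)$ is Lebesgue null.

**Sparse trigonometric series.** Fix a closed ball $\mathbb B\subset\mathbb R^m$ centered at $0$.

**Definition 2.** The class $\mathcal A$ consists of the functions on $\mathbb B$ of the form

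$$f(\theta)=\sum_{i\ge1}\mu_i\cos\big(2\pi(\langle\omega_i,\theta\rangle+\phi_i)\big)$$

such that, for some $s>2$ and every $\varepsilon>0$,

$$\sum_i\big(|\mu_i|(1+\|\omega_i\|)^s\big)^\varepsilon<\infty. \tag{5}$$

These functions are $C^2$. By Lemma 6, $\mathcal A$ is an algebra containing the smooth functions and the Weierstrass type series of Section 1.2.

## 3 Preliminary results

We build the coefficients of (3) by concatenating *operations*, each of duration $\tau\in(0,1]$. A finite list of operations is a *program*. An operation depends on real numbers $\lambda,\gamma$ and on an affine function $\xi$ of $\theta$. Its *size* is the largest modulus among $\lambda$, $\gamma$ and the coefficients of $\xi$.

**Lemma 1 (Elementary operations).** *Each of the following is realized by smooth coefficients compactly supported in $(0,\tau)$, and modifies only the coordinate indicated.*

1. *$\mathsf{Test}(\xi,\lambda)$ acts on $z_1$. It adds $\lambda$ if initially $\xi-z_1>4|\lambda|/\tau$, and adds $0$ if initially $\xi-z_1<-4|\lambda|/\tau$.*
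2. *The reverse of a test induces the inverse map on $z_1$, for all $\theta$ and all states.*
3. *$\mathsf{Read}(\xi,\lambda,\gamma,\varphi)$ adds $\gamma\lambda\,\varphi((\xi-z_1)/\lambda)$ to $z_2$. Here $\lambda>0$, and $\varphi$ is smooth with support in $(-1/4,1/4)$.*
4. *$\mathsf{Write}(\gamma)$ adds $\gamma\sigma(z_2)$ to $z_3$.*

*An operation of size at most $\epsilon$ satisfies $\|\mathbf c^{(k)}\|_\infty\le C_k\epsilon\tau^{-k-1}$, where $C_k$ depends only on $k$, $m$ and $\varphi$.*

**Proof.** Fix a smooth $\vartheta_0$ supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Fix a smooth $\vartheta_1$ supported in $(1/4,3/4)$, with $0\le\vartheta_1\le3$ and integral $1$. Write $u=t/\tau$. Coefficients that are not specified below are zero.

For a test, take $\langle a,\theta\rangle+b_2=\vartheta_0(u)\xi$ and $b_1-b_2=\lambda\vartheta_1(u)/\tau$. Then $|b_1-b_2|\le3|\lambda|/\tau$, and its primitive is bounded by $|\lambda|$. In the first case, both arguments of $\sigma$ stay positive on the support of $\vartheta_1$, so $\dot z_1=b_1-b_2$. In the second case they stay negative, so $\dot z_1=0$.

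To reverse a test, reverse time and exchange $b_1$ and $b_2$. The exchange changes the sign of the vector field.

For a read, take $b_1=b_2$ and

$$\langle a,\theta\rangle+b_1=\vartheta_0(u)\big(\xi-\lambda(u-\tfrac12)\big),\qquad c_1=\gamma\varphi''(u-\tfrac12)/\tau .$$

The claim follows from the identity $\int\varphi''(y)\sigma(r-\lambda y)\,dy=\lambda\varphi(r/\lambda)$.

For a write, take $c_2=\gamma\vartheta_1(u)/\tau$. The derivative bounds follow from these formulas. $\square$

Next we extract the digits of a number using only the coordinate $z_1$. Fix $\epsilon>0$ and integers $N,d\ge1$ with $N\tau\le1$. For $0\le j\le d$, set

$$\lambda_j=(8N)^{d-j},\qquad w_j=\frac{\epsilon}{\lambda_0}\Big(\frac{\tau}{24}\Big)^j,\qquad I_j=\Big\{\sum_{i=1}^jn_i\lambda_i:\ n_i\in\{0,\dots,N-1\}\Big\}.$$

Let $E_0=\mathbb R$ and $q_0=0$. For $j\ge1$, let $E_j=I_j+[-\lambda_j/4,\lambda_j/4]$, and let $q_j(x)$ be the point of $I_j$ nearest to $x\in E_j$. If $x\in E_j$ and $n_j$ is the last digit of $q_j(x)$, then

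$$x\in E_{j-1},\qquad q_j(x)=q_{j-1}(x)+n_j\lambda_j,\qquad |x-q_{j-1}(x)|\le N\lambda_j=\lambda_{j-1}/8. \tag{6}$$

For the rest of this section, $x=x(\theta)$ is an affine function whose coefficients have modulus at most $\lambda_0$.

**Lemma 2 (Digit extraction).** *For $0\le j\le d$ and $|w|\le w_j$, there is a program $\mathsf Q_j(w)$ that maps $z_1$ to $z_1+wq_j(x)$ whenever $x\in E_j$ and $|z_1|\le w_j\lambda_j$. It consists of at most $3^jN$ tests and reversed tests, of size at most $2\epsilon$.*

**Proof.** Let $\mathsf Q_0(w)$ be empty. For $j\ge1$, let $\mathsf Q_j(w)$ consist of:

1. $\mathsf Q_{j-1}(w_{j-1})$;
2. $\mathsf{Test}\big(w_{j-1}(x-(n-\frac12)\lambda_j),\,w\lambda_j\big)$ for $n=1,\dots,N-1$;
3. the reverse of $\mathsf Q_{j-1}(w_{j-1})$;
4. $\mathsf Q_{j-1}(w)$.

This makes $(N-1)(3^j-1)/2$ operations, of the stated size.

Let $x\in E_j$ and start from $z_1=z$, with $|z|\le w_j\lambda_j$. By induction, step 1 gives $z+w_{j-1}q_{j-1}(x)$. As long as each test adds $0$ or $w\lambda_j$, the state is $\tilde z+w_{j-1}q_{j-1}(x)$ with $|\tilde z|\le Nw_j\lambda_j$. By (6), at the start of the $n$th test,

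$$\xi-z_1=w_{j-1}\lambda_j\big(n_j-n+\tfrac12+e\big)-\tilde z,\qquad\text{with } |e|\le\tfrac14 .$$

Moreover,

$$\tfrac14w_{j-1}\lambda_j-Nw_j\lambda_j\ \ge\ 5w_j\lambda_j/\tau\ >\ 4|w|\lambda_j/\tau .$$

So this test adds $w\lambda_j$ if $n\le n_j$, and $0$ otherwise.

After step 2 the state is $z'+w_{j-1}q_{j-1}(x)$, where $z'=z+wn_j\lambda_j$. Since $|z'|\le w_{j-1}\lambda_{j-1}$, this state is the image of $z'$ under $\mathsf Q_{j-1}(w_{j-1})$. Step 3 therefore gives $z'$. Step 4 gives $z'+wq_{j-1}(x)=z+wq_j(x)$. $\square$

Outside $E_j$ the output of $\mathsf Q_j$ is uncontrolled. The second coordinate allows us to detect and discard such outputs, which gives an identity valid for all $\theta$.

**Lemma 3 (Sums of bumps).** *Let $\varphi:\mathbb R\to[0,1]$ be smooth and supported in $[-1/8,1/8]$. For either sign, there is a program that, for every $\theta$, maps $(0,0,z_3)$ to*

$$\Big(0,\ 0,\ z_3\pm\epsilon^2w_d\sum_{i\in I_d}\varphi(x-i)\Big).$$

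*It has at most $C_dN$ operations, of size at most $2\epsilon$, where $C_d$ depends only on $d$.*

**Proof.** Let $w_j\hat q_j$ be the output of $\mathsf Q_j(w_j)$ started at $z_1=0$. Thus $\hat q_j=q_j(x)$ if $x\in E_j$. Fix a smooth $\varphi_0:\mathbb R\to[0,1]$, supported in $(-1/4,1/4)$ and equal to $1$ on $[-1/8,1/8]$. Define

$$Y=\varphi(x-\hat q_d)-\sum_{j=0}^{d-1}\Big[1-\sum_{n=0}^{N-1}\varphi_0\Big(\frac{x-\hat q_j}{\lambda_{j+1}}-n\Big)\Big].$$

Each bracket lies in $[0,1]$. We claim that

$$\sigma(Y)=\sum_{i\in I_d}\varphi(x-i). \tag{7}$$

If $x\notin E_d$, let $j<d$ be the last index with $x\in E_j$. Since $\hat q_j\in I_j$ and $x\notin E_{j+1}$, the $j$th bracket equals $1$. Both sides of (7) then vanish.

If $x\in E_d$, then $\hat q_j=q_j(x)$ for all $j$, and the right side is $\varphi(x-q_d(x))$. When this is zero, $Y\le0$. Otherwise $|x-q_d(x)|\le1/8$, and all brackets vanish by (6). This proves (7).

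We now add $\epsilon w_dY$ to $z_2$. For each $j<d$, run $\mathsf Q_j(w_j)$, then

$$\mathsf{Read}\Big(w_j(x-n\lambda_{j+1}),\ w_j\lambda_{j+1},\ \frac{\epsilon w_d}{w_j\lambda_{j+1}},\ \varphi_0\Big),\qquad n=0,\dots,N-1,$$

and then the reverse of $\mathsf Q_j(w_j)$. Reads do not change $z_1$, so it returns to $0$ for every $\theta$. For $j=d$, do the same with the single operation $\mathsf{Read}(w_dx,w_d,\epsilon,\varphi)$. The constant $-d$ in $Y$ is obtained from $d$ copies of $\mathsf{Read}(0,w_d,-\epsilon,\varphi_0)$, performed at $z_1=0$.

Next apply $\mathsf{Write}(\pm\epsilon)$. Finally, repeat the preceding paragraph with the sign of each $\gamma$ changed, which resets $z_2$ to $0$. $\square$

## 4 Lacunary series as losses of an ODE

We first produce one cosine of frequency about $\Omega$. For fixed $d$, this takes only $O(\Omega^{1/d})$ operations, so time derivatives of the coefficients cost little when $d$ is large. After rescaling $\theta$, we may assume in this section that $\mathbb B$ is the unit ball.

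**Proposition 1.** *Let $\omega\in\mathbb R^m$, $\mu,\phi\in\mathbb R$, $\Delta\in(0,1]$, and let $d\ge1$ be an integer. Put $\Omega=1+\|\omega\|$. There are smooth coefficients, compactly supported in $(0,\Delta)$, that map $(0,0,z_3)$ to*

$$\big(0,\ 0,\ z_3+\mu\cos(2\pi(\langle\omega,\theta\rangle+\phi))\big)$$

*for all $\theta\in\mathbb B$, and that satisfy, for all $k\ge0$,*

$$\|\mathbf c^{(k)}\|_\infty\le C_{k,d}\,\Delta^{-d-k-1}\,(|\mu|\Omega^2)^{1/3}\,\Omega^{(k+1)/d}. \tag{8}$$

*The constants depend only on $k$, $d$ and $m$.*

**Proof.** We may assume $\mu\ne0$. Take $N=\lceil\Omega^{1/d}\rceil$, so that $\lambda_0\ge8\Omega$. After shifting $\phi$ by an integer, $y=\langle\omega,\theta\rangle+\phi$ lies in $[2,\lambda_0-2]$ for $\theta\in\mathbb B$.

Write $\cos=\frac12(1+\cos)-\frac12(1-\cos)$ and apply a periodic partition of unity. This gives a fixed decomposition, with finitely many indices $l$,

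$$\cos(2\pi y)=\sum_l\pm\sum_{i\in\mathbb Z}\varphi_l(y-y_l-i),$$

where $y_l\in[0,1)$ and $\varphi_l$ is as in Lemma 3. Only $i\in\{0,\dots,\lambda_0-1\}$ contributes on $\mathbb B$. By expansion in base $8N$, this set is the disjoint union of the $8^d$ translates

$$I_d+\sum_{j=1}^d k_jN\lambda_j,\qquad k_j\in\{0,\dots,7\}.$$

Apply Lemma 3 to each $l$ and each translate. We obtain a program with at most $C'_dN$ operations, where $C'_d\ge1$, that adds $\pm\epsilon^2w_d\cos(2\pi y)$ to $z_3$, with the sign of our choice.

Take $\tau=\Delta/(C'_dN)$ and choose $\epsilon$ so that $\epsilon^2w_d=|\mu|$. Since $N\le2\Omega^{1/d}$,

$$\epsilon^3=|\mu|(8N)^d(24/\tau)^d\le C''_d\,|\mu|\,\Omega^2\Delta^{-d}.$$

The last assertion of Lemma 1 now gives (8). $\square$

**Theorem 1.** *For every $f\in\mathcal A$ there are coefficients $\mathbf c\in C^\infty(\mathbb R,\mathbb R^{m+4})$, supported in $[0,1]$, such that the solution of (3) with $z(0)=0$ satisfies $z_3(1)=f(\theta)$ for all $\theta\in\mathbb B$.*

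**Proof.** Put $\Omega_i=1+\|\omega_i\|$ and $\delta_i=|\mu_i|\Omega_i^s$. Order the nonzero terms so that $\delta_i$ is nonincreasing. By (5), $\delta_i$ decays faster than any power of $i$.

Let $\Delta_i=1/(i(i+1))$. For each fixed $d$,

$$\varepsilon_{i,d}:=\max_{k\le d}C_{k,d}\,\Delta_i^{-2d-1}\delta_i^{1/3}\to0\qquad\text{as }i\to\infty .$$

Hence there are integers $d_i\to\infty$ with $\varepsilon_{i,d_i}\to0$.

Divide $[0,1)$ into consecutive intervals of lengths $\Delta_i$. On the $i$th interval, use Proposition 1 for the $i$th term of $f$, with $d=d_i$.

Fix $k$. For large $i$ we have $d_i\ge k$ and $(k+1)/d_i\le(s-2)/3$. Then (8) bounds $\mathbf c^{(k)}$ on the $i$th interval by $\varepsilon_{i,d_i}$. So every derivative of $\mathbf c$ tends to $0$ as $t\to1$, and the extension of $\mathbf c$ by zero is smooth.

At the end of the $i$th interval, $z_3$ equals the $i$th partial sum of $f$. The result follows from the continuity of $z_3$ in time. $\square$

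## 5 Consequences: the Sard property

### 5.1 Failure with three parameters

We carry out Whitney's construction [18] inside $\mathcal A$, keeping track of some geometric information needed in Section 6. Here and in Section 6, $\mathbb B\subset\mathbb R^3$ has radius $10$.

Let $Q=[0,1]^3$ and $R=[0,1]\times[0,\frac1{10}]^2$. Let $S$ be the union of the lines of the integer grid, that is, the set of points with at least two integer coordinates. Fix a smooth $\kappa:\mathbb R^3\to[0,1]$, equal to $0$ when $x_1\le1/3$ and to $1$ when $x_1\ge2/3$.

**Proposition 2.** *Let $2<s<3$. There are an integer $b\ge2$, a function $W\in\mathcal A$ and a compact connected set $\Gamma\subset R$ containing $0$ and $e_1$, such that:*

1. *$|W-\kappa|+\|\nabla(W-\kappa)\|\le C\operatorname{dist}(\cdot,S)^{s-1}$;*
2. *$\|\nabla W\|\le C\operatorname{dist}(\cdot,\Gamma)^{s-1}$;*
3. *$b^n\Gamma\subset S\cup(R+\mathbb Z^3)$ for all $n\ge0$.*

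**Proof.** *The set.* Let $b$ be a multiple of $180$. Inside the box $[\frac13,\frac23]\times[\frac1{30},\frac1{15}]^2$, the grid $(3/b)S$ has $(b/90+1)^2$ rows parallel to $e_1$. This number is odd, and each row has $b/9$ edges.

Traverse the rows in alternating directions, starting in direction $+e_1$ and passing each time to an adjacent row. Extend the first row back to the face $x_1=0$, and then along the grid in that face to $0$. Extend the last row to the face $x_1=1$, and then to $e_1$. This gives a simple path in $R\cap(3/b)S$.

Let $K$ be the number of edges in the box that are traversed in direction $+e_1$. It is of order $b^3$, so we can fix $b$ with $K\ge b^s$. Write the middle thirds of these edges, in order of traversal, as $T_i([0,e_1])$, where

$$T_i(x)=(y_i+x)/b,\qquad y_i\in\mathbb Z^3,\qquad i=1,\dots,K.$$

The cubes $T_iQ$ are disjoint, lie in $R\cap\operatorname{int}Q$, and meet the path only in these middle thirds. Removing the open middle thirds leaves disjoint compact arcs $\Pi_0,\dots,\Pi_K$.

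Let $\Gamma$ be the fixed point of the Hausdorff contraction $E\mapsto\bigcup_i\Pi_i\cup\bigcup_iT_iE$. The iterates of $[0,e_1]$ are connected subsets of $R$ containing $0$ and $e_1$, so the same holds for $\Gamma$. Since $b\Pi_i\subset S$, item 3 follows by induction on $n$.

*The function.* Choose a smooth function $W_1$ that equals

- $\kappa$ near the closure of $\mathbb R^3\setminus Q$;
- $i/K$ near $\Pi_i$;
- $(i-1+\kappa\circ T_i^{-1})/K$ near $T_iQ$.

These prescriptions agree near the intersections of the closed sets involved, so $W_1$ exists by a partition of unity. Choose $r_0>0$ so that they hold within distance $r_0$ of these sets.

Let $P$ be the periodic extension of $(W_1-\kappa)|_Q$. It is smooth and vanishes within distance $r_0$ of the faces of the integer grid. Define

$$W(\theta)=\kappa(\theta)+\sum_{j\ge0}K^{-j}P(b^j\theta).$$

Then $W\in\mathcal A$ by Lemma 6. If $\operatorname{dist}(\theta,S)<r_0b^{-n}$, the terms with $j\le n$ vanish near $\theta$, because $bS\subset S$. This gives item 1.

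For item 2, note that periodicity gives

$$W(T_ix)=\frac{i-1+W(x)}{K}\qquad\text{whenever }\operatorname{dist}(x,Q)<r_0. \tag{9}$$

Let $m_n$ be the supremum of $\|\nabla W\|$ on $\{\operatorname{dist}(\cdot,\Gamma)<r_0b^{-n}\}$, and let $n\ge1$. Within distance $r_0b^{-n}$ of $T_i\Gamma$, (9) gives $\|\nabla W\|\le(b/K)m_{n-1}$. Within that distance of $\Pi_i$, the function $\kappa+P=W_1$ is constant and the terms with $1\le j\le n$ vanish, so $\|\nabla W\|\le C(b/K)^n$. Therefore

$$m_n\le\max\{(b/K)m_{n-1},\ C(b/K)^n\}.$$

It follows that $m_n=O(b^{-(s-1)n})$, which proves item 2. $\square$

**Theorem 2.** *For every $m\ge3$, there are smooth coefficients in (3) such that $L(\theta)=z_3(1)$ is $C^2$ on a ball and takes all values in $[0,1]$ on a compact connected set where $\nabla L=0$. In particular, $[0,1]\subset L(\mathrm{crit}_L)$.*

**Proof.** Apply Theorem 1 to $W$. By Proposition 2, $W(0)=0$, $W(e_1)=1$ and $\nabla W=0$ on $\Gamma$. For $m>3$, add parameters that do not appear in the system. $\square$

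The example also violates the weak Sard condition of [7], which only asks that $L$ be constant on each connected component of its critical set.

### 5.2 Validity with two parameters

To prove a Sard theorem for $\mathrm{crit}_L$, we must control both $L$ and the spurious solutions of (4). A single convex function does both.

**Theorem 3.** *Let problem (1) be piecewise $C^2$. On every open ball of $\mathbb R^m$ there is a Lipschitz convex function $\Phi$ such that $\Phi+L$ and $\Phi-L$ are convex, and $D_L(\theta)=\{\nabla L(\theta)\}$ wherever $\Phi$ is differentiable. If $m\le2$, then $L$ has the Sard property.*

**Proof.** Write $X(t,\theta)=(Z(t),\theta)$. Let $\mathcal F$ consist of $\ell$, $\ell_T$ and the components of $H$, viewed as functions of $X$. Take $\varphi$ from Lemma 7, on a ball whose interior contains all the trajectories considered.

*Convexity.* For a function $\psi$ of $\theta$, put $\Delta^2\psi=\psi(\theta+v)+\psi(\theta-v)-2\psi(\theta)$. Let $X_\pm=X(t,\theta\pm v)$ and

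$$e(t)=\varphi(X_+)+\varphi(X_-)-2\varphi\Big(\frac{X_++X_-}2\Big)\ge0.$$

The midpoint in this formula is $X+\frac12\Delta^2X$. Since the functions $\varphi\pm u$ are convex and Lipschitz, we have for $u\in\mathcal F$

$$|\Delta^2(u\circ X)|\le e(t)+C\|\Delta^2X\|,\qquad \Delta^2(\varphi\circ X)\ge e(t)-C\|\Delta^2X\|.$$

The first inequality, the ODE and Grönwall's lemma give $\|\Delta^2X(t)\|\le C\int_0^te$. The second then gives

$$\Delta^2(\varphi\circ X)(t)\ge e(t)-C_1\int_0^te$$

for some $C_1>0$. Multiply by $\exp(-2C_1t)$ and integrate. By Fubini's theorem, the function $\Phi_0(\theta)=\int_0^T\exp(-2C_1t)\varphi(X(t,\theta))\,dt$ satisfies

$$\Delta^2\Phi_0\ge\frac12\int_0^T\exp(-2C_1t)\,e(t)\,dt .$$

So for $C_2$ large, $\Phi=C_2\Phi_0+\varphi(X(T,\cdot))$ satisfies

$$\Delta^2\Phi\ge\int_0^Te(t)\,dt+e(T). \tag{10}$$

Both $|\Delta^2L|$ and $\|\Delta^2X(t)\|$ are bounded by a constant times the right side. After multiplying $\Phi$ by a large constant, the functions $\Phi\pm L$ and $\Phi\pm X_i(t,\cdot)$ are therefore midpoint convex. Being continuous, they are convex.

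*Uniqueness of sensitivities.* Suppose that $\Phi$ is differentiable at $\theta$. Two convex functions whose sum is differentiable at a point are both differentiable there. So $\nabla L(\theta)$ exists, and $V(t)=\partial_\theta X(t,\theta)$ exists for all $t$.

Replace $v$ by $\varepsilon v$ and let $\varepsilon\downarrow0$. The left side of (10) is $o(\varepsilon)$. Also $X_\pm=X\pm\varepsilon V(t)v+o(\varepsilon)$, so Lemma 7 gives

$$\liminf_{\varepsilon\downarrow0}\frac{e(t)}{\varepsilon}\ge|\langle\nabla u_i(X)-\nabla u_j(X),V(t)v\rangle|$$

for any two pieces of $u\in\mathcal F$ that are active at $X=X(t,\theta)$.

Apply Fatou's lemma with $v$ in a basis. For almost every $t$, and for $t=T$, all active gradients of $u$ have the same product with $V(t)$. At these times, $u\circ X(t,\cdot)$ is differentiable at $\theta$. Its gradient is $V(t)^\top w$ for every $w$ in the convex hull of the active gradients.

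By dominated convergence, $M_0=\partial_\theta Z$ is absolutely continuous, and for almost every $t$ it satisfies $\dot M_0=J_zM_0+J_\theta$ for *every* $(J_z\ J_\theta)\in J_H(Z(t),\theta)$. Any solution $M$ of (4) thus satisfies $\|\dot M-\dot M_0\|\le C\|M-M_0\|$, so $M=M_0$. Differentiating the costs in the same way gives $D_L(\theta)=\{\nabla L(\theta)\}$.

*Critical values.* If $\gamma$ is a Lipschitz curve, conservativity gives $(L\circ\gamma)'=0$ almost everywhere on $\gamma^{-1}(\mathrm{crit}_L)$. Hence the critical points lying on $\gamma$ have a null image. This settles $m=1$.

For $m=2$ we use two known results. The nondifferentiability points of a convex function of two variables are covered by countably many Lipschitz curves [19]. A DC function on $\mathbb R^2$ maps the set where its derivative exists and vanishes to a null set [13].

By the first result, the critical points at which $\Phi$ is not differentiable have a null image. At all other critical points, $\nabla L=0$. The second result applies to them, since Lipschitz convex functions on a ball extend to convex functions on the plane. $\square$

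**Remark 1.** The threshold $2$ in Definition 2 cannot be lowered in Theorem 1, even if (3) is replaced by an arbitrary piecewise $C^2$ problem. For $0<s<2$, the second derivative of $\sum_n2^{-sn}\cos(2\pi2^n\theta)$ has unbounded Fourier coefficients, so it is not a measure. This function is therefore not DC on $(-1,1)$, and Theorem 3 excludes it.

## 6 The small step method

### 6.1 Statements

If $L(\mathrm{crit}_L)$ has empty interior, then every bounded sequence (2) has convergent values and only critical accumulation points. This is [3, Theorem 3.6 and Proposition 3.27], applied to $-\operatorname{conv}D_L$ with Lyapunov function $L$, as in [6]. Theorem 3 therefore gives the following.

**Corollary 1.** *If problem (1) is piecewise $C^2$ and $m\le2$, then for every bounded sequence (2), $L(\theta_k)$ converges and all accumulation points lie in $\mathrm{crit}_L$.*

Both conclusions fail with one more parameter.

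**Theorem 4.** *Let $m=3$ and $0<\beta<1/5$. There is a problem (1), consisting of finitely many uncoupled systems (3) with smooth coefficients and a piecewise linear terminal cost, together with a bounded sequence (2), such that:*

1. *$\alpha_k=O(k^{-\beta})$;*
2. *for every $k$, $L$ is $C^2$ near $\theta_k$ and $D_L(\theta_k)=\{\nabla L(\theta_k)\}$;*
3. *every number in $[0,1]$ is an accumulation point of $(L(\theta_k))$;*
4. *the accumulation set of $(\theta_k)$ contains a segment, almost every point of which lies outside $\mathrm{crit}_L$.*

The sequence climbs along $\Gamma$ by bouncing between thin ridges, and then comes down a straight ramp. Each new loop uses a finer family of ridges.

### 6.2 Motion along a periodic surface

Let

$$g(x)=\sum_{i=1}^3\cos(2\pi x_i),\qquad \Sigma=g^{-1}(0),\qquad v=(1,2,3).$$

We need three properties of $g$.

**(G1)** *$\Sigma$ is a connected smooth surface.* The critical values of $g$ are odd integers, so $\Sigma$ is smooth. The coordinatewise cosine maps $\Sigma\cap[0,\frac12]^3$ homeomorphically onto the hexagon $\{u\in[-1,1]^3:\sum u_i=0\}$. This patch is thus connected and meets all six faces of its cube. Its successive reflections in these faces make up $\Sigma$.

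**(G2)** *$g\ge1/2$ on $S\cup(R+\mathbb Z^3)$.* Indeed, $g\ge1$ on $S$, and $g\ge2\cos(\pi/5)-1>1/2$ on $R$.

**(G3)** *For every $x$, the $1$-periodic function $t\mapsto g(x-tv)$ has a zero, and its maximum $\bar g$ is at least $1/2$.* Its mean is $0$ and its mean square is $3/2$. Averaging $(\bar g-g)(g+3)\ge0$ gives $3\bar g\ge3/2$.

Let $\mathsf d$ be the signed distance to $\Sigma$. It is smooth on a periodic tubular neighborhood $\mathcal N\subset\{|g|<1/4\}$.

Define $\psi_1,\dots,\psi_{12}$ by letting $\psi_j-10j$ enumerate the twelve functions $\pm\cos(2\pi x_i)$ and $\pm\sin(2\pi x_i)$. Then

$$9\le\psi_j\le121,\qquad \max_j\langle\nabla\psi_j(x),y\rangle\ge2\|y\|\quad\text{for all }x,y. \tag{11}$$

For $h>0$, put

$$G_0^h=-\mathsf d,\qquad G_j^h=\mathsf d-h\psi_j\quad(1\le j\le12),\qquad \Sigma_j^h=\{x\in\mathcal N:G_j^h(x)=0\}.$$

On $\Sigma_j^h$ we have $|G_i^h|\ge8h$ for all $i\ne j$.

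**Lemma 4.** *There are absolute constants $\varepsilon>0$ and $C_0$ with the following property. Let $0<h\le\varepsilon$, let $\Lambda\subset\mathbb R^3$ be compact and connected, and let $\xi$ be a vector field such that, for $0\le j\le12$,*

$$\|\xi(x)-\nabla G_j^h(x)\|\le\varepsilon h\qquad\text{whenever }x\in\Sigma_j^h,\ \operatorname{dist}(x,\Lambda)\le C_0 .$$

*Let $x_0\in\Sigma$ with $\operatorname{dist}(x_0,\Lambda)\le4$, and let $\bar y\in\Lambda$. Then there is a sequence*

$$x_{k+1}=x_k-t_k\xi(x_k),\qquad 0<t_k\le C_0h,$$

*that lies in $\bigcup_j\Sigma_j^h$, stays within $C_0$ of $\Lambda$, and ends within $C_0$ of $\bar y$ after at most $C_0h^{-2}(1+\operatorname{diam}\Lambda)^3$ steps.*

**Proof.** All implied constants in this proof are absolute.

*A double step.* Let $x\in\Sigma$, $\nu=\nabla\mathsf d(x)$ and $j\ge1$. Since $\xi(x)=-\nu+O(\varepsilon h)$, the intermediate value theorem gives $t=h\psi_j(x)+O(h^2)$ with $x'=x-t\xi(x)\in\Sigma_j^h$. We have $x'=x+t\nu+O(\varepsilon h^2)$ and $\nabla\mathsf d(x+t\nu)=\nu$. Hence

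$$\xi(x')=\nu-h\nabla\psi_j(x)+O(\varepsilon h).$$

In the same way, there is $t'=h\psi_j(x)+O(h^2)$ with $x''=x'-t'\xi(x')\in\Sigma$. Then

$$x''-x=(t-t')\nu+h^2\psi_j(x)\nabla\psi_j(x)+O(\varepsilon h^2).$$

This is a chord of $\Sigma$ of length $O(h^2)$, so its normal component is $O(h^4)$. Writing $\operatorname{proj}_x$ for the projection onto the tangent plane at $x$, we obtain

$$x''=x+h^2\psi_j(x)\operatorname{proj}_x\nabla\psi_j(x)+O(\varepsilon h^2). \tag{12}$$

*Nearby targets.* Fix $r_1>0$ such that $\|\operatorname{proj}_x(y-x)\|\ge\frac12\|y-x\|$ whenever $x,y\in\Sigma$ and $\|y-x\|\le2r_1$. By (11) and (12), if $\varepsilon$ is small, some $j$ gives

$$\langle x''-x,\,y-x\rangle\ge8h^2\|y-x\|.$$

If also $\|y-x\|\ge h$, expanding the square gives $\|y-x''\|\le\|y-x\|-h^2$. So we come within $h$ of $y$ in $O(h^{-2})$ steps.

*Distant targets.* At most $(2+\operatorname{diam}\Lambda)^3$ closed unit lattice cubes meet $\Lambda$, and their union is connected. Choose a chain of distinct such cubes, each touching the next, from one within distance $4$ of $x_0$ to one containing $\bar y$. Pick a point of $\Sigma$ in each cube.

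Starting with $x_0$, consecutive points are at distance at most $6$. By (G1) and periodicity, they can be joined on $\Sigma$ by paths of bounded length. Subdivide these paths into targets at distance at most $r_1$, and approach each target in turn. All points visited stay within an absolute distance of $\Lambda$, and we take $C_0$ large enough. $\square$

### 6.3 Construction of the loss

Choose $\delta>0$ with $1-4\delta=5\beta$. Take $b,W,\Gamma$ from Proposition 2 with $s=3-\delta$, and set

$$r=2+\delta,\qquad \rho_n=b^{-2^n},\qquad h_n=\rho_n^{1-3\delta}.$$

Note that $\rho_{n+1}=\rho_n^2$. Below, $n_0$ is a sufficiently large integer, and implied constants depend neither on $n$ nor on $n_0$.

**The ridges.** Let $\chi:\mathbb R^3\to[0,1]$ be smooth and periodic, supported in $\mathcal N$, and equal to $1$ near $\Sigma$. Define

$$U_j(\theta)=\sum_{n\ge n_0}\rho_n^r\,(\chi G_j^{h_n})(\theta/\rho_n),\qquad V(\theta)=\sum_{n\ge n_0}\rho_n^rh_n\,\chi(\theta/\rho_n),$$

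$$\Xi=\sum_{j=0}^{12}\sigma\big(2V-|U_j-V|\big).$$

By Lemma 6, $U_j,V\in\mathcal A$. The function $\Xi$ is nonnegative, and it is $\frac18$-Lipschitz for large $n_0$. By (G2) and Proposition 2,

$$g(\theta/\rho_i)\ge\tfrac12\ \text{ for all }i,\quad\text{and hence }\Xi(\theta)=0,\qquad\text{if }\theta\in S\cup\Gamma. \tag{13}$$

Suppose that $x=\theta/\rho_n\in\Sigma_j^{h_n}$ and that $g(\theta/\rho_i)>1/4$ for $n_0\le i<n$. Then the terms of index less than $n$ vanish near $\theta$, and $\chi=1$ near $x$. Consequently

$$\rho_n^{-r}V(\theta)=h_n+O(\rho_n^2),\qquad \rho_n^{-r}U_l(\theta)=G_l^{h_n}(x)+O(\rho_n^2)\quad(0\le l\le12).$$

So $|U_j|<V$ and $|U_l|>3V$ for $l\ne j$. At such a point we therefore have

$$\Xi=U_j+V\ \text{ near }\theta,\qquad \rho_n^{1-r}\nabla\Xi(\theta)=\nabla G_j^{h_n}(x)+O(\rho_n). \tag{14}$$

**The loop.** Let

$$A=(0,0,3),\qquad B=A+v=(1,2,6),\qquad B'=B-e_2/4.$$

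Let $\Gamma^*$ be the union of $[A,0]$, of $\Gamma$, and of the polygonal line with vertices $e_1,(1,4,0),(1,4,6),B'$. The added segments lie in $S\cap\{x_1\in\{0,1\}\}$. Only the first and last of them come within distance less than $2$ of $[A,B]$, and $\Gamma$ does not.

Let $\zeta:\mathbb R^3\to[0,1]$ be smooth, equal to $1$ within distance $1/2$ of $[A,B]$ and to $0$ beyond distance $1$. Put $f=\kappa+(1-\zeta)(W-\kappa)$. Then $f=0$ near $A$, and Proposition 2 gives

$$\|\nabla f\|\le C\operatorname{dist}(\cdot,\Gamma^*)^{s-1}. \tag{15}$$

Let $\eta(\theta)=\langle v,\theta-A\rangle/14$, so that $\eta(A+tv)=t$. The loss is

$$L=f+\Xi+\zeta\cdot\big(\sigma(\eta-\Xi)-\sigma(\eta-\Xi-1)-\kappa\big). \tag{16}$$

Since $\zeta\ge0$, it can be moved inside $\sigma$ and $|\cdot|$. Thus $L$ is a piecewise linear function of

$$f-\zeta\kappa,\quad V,\quad U_j,\quad \zeta V,\quad \zeta U_j,\quad \zeta\eta,\quad \zeta,$$

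all of which belong to $\mathcal A$. Applying Theorem 1 to each of them realizes (16) on $\mathbb B$ by a problem of the required form.

We use two open sets. We have $L=\eta$ on the ramp

$$\mathcal R=\{\operatorname{dist}(\cdot,[A,B])<\tfrac12,\ \ 0<\eta-\Xi<1\},$$

and $L=f+\Xi$ on

$$\mathcal G=\{\operatorname{dist}(\cdot,[A,B])>1\}\ \cup\ \{x_1<\tfrac13,\ \eta<0\}\ \cup\ \{x_1>\tfrac23,\ \eta-\Xi>1\}.$$

The function $\eta-\Xi$ is $1$-Lipschitz, and along any line $t\mapsto\theta+tv$ it increases at a rate between $1/2$ and $3/2$. It equals $0$ at $A$ and $1$ at $B$. So the open segment $(A,B)$ lies in $\mathcal R$, and the open sets

$$\mathcal X_n=\{\theta\in\mathcal R:\ \|\theta-B\|<8(C_0+1)\rho_n\}$$

are nonempty.

### 6.4 Construction of the sequence

Call a finite sequence of gradient steps *regular* if, near the starting point of each step, $L$ is $C^2$ and $\theta\mapsto\theta-\alpha_k\nabla L(\theta)$ is a local diffeomorphism. With the step sizes fixed, regularity persists under small changes of the initial point.

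**Lemma 5 (One loop).** *Let $n>n_0$. Every nonempty open subset of $\mathcal X_{n-1}$ contains the initial point of a regular sequence that stays in the ball of radius $9$ and ends in $\mathcal X_n$. It consists of:*

- *a descent of $O(\rho_{n-1}^{-1})$ steps of size $O(\rho_{n-1})$, passing within $O(\rho_{n-1})$ of every point of $[A,B]$;*
- *an ascent of $O(\rho_n^{-5})$ steps of size $O(\rho_n^{1-4\delta})$.*

**Proof.** Write $\rho=\rho_{n-1}$. Take $\theta$ in the given open set, and put $\theta(t)=\theta-tv$.

*Descent.* The point $\theta(1)$ is within $O(\rho)$ of $A$. So $\theta(t)$ first leaves $\mathcal R$ at a time $t_0=1+O(\rho)$. By (G3), we can choose $t_1$, and then $t_2\in[t_1,t_1+\rho_n]$, with

$$\eta(\theta(t_1))\in[-4\rho,-3\rho],\qquad g(\theta(t_1)/\rho)\ge\tfrac12,\qquad \theta(t_2)/\rho_n\in\Sigma .$$

Then $t_0<t_2=1+O(\rho)$. A gradient step of size $\alpha$ from a point of $\mathcal R$ increases $t$ by $\alpha/14$. Advance $t$ by increments $\rho$ as long as it stays below $t_0$, and then jump to $t_2$.

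*A guide for the ascent.* We build a compact connected set $\Lambda$ joining $\theta(t_1)$ to $B'$.

First go straight to a nearest point of $\rho\mathbb Z^3$. Along this segment $g(\cdot/\rho)$ does not decrease, and $\eta$ changes by less than $\rho$.

Then follow lines of $\rho S$. Move in direction $-e_3$ by a large fixed multiple of $\rho$, and then parallel to $e_1$ and $e_2$ until reaching $[A,0]$. If the multiple is large enough, $\eta\le-2\rho$ throughout. This initial part of $\Lambda$ lies within $O(\rho)$ of $A$.

Finally, follow $\Gamma^*$ to $B'$.

We have $g(\cdot/\rho_i)\ge1/2$ on $\Lambda$ for $n_0\le i<n$. On $\Gamma^*$ this is (13). On the initial part it holds by construction for $i=n-1$. For $i<n-1$ it holds because the rescaled points are within $O(\sqrt\rho)$ of the integer point $A/\rho_i$.

*Ascent.* Within distance $C_0\rho_n$ of $\Lambda$ we now have $g(\cdot/\rho_i)>1/4$ for $n_0\le i<n$. We also have $\|\nabla f\|=O(\rho_n^{s-1})$ there, by (15) and because $f=0$ near $A$. By (14), the field

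$$\xi(x)=\rho_n^{1-r}\,\nabla(f+\Xi)(\rho_nx)$$

differs from $\nabla G_j^{h_n}$ by $O(\rho_n^{1-2\delta})$ at the relevant points of $\Sigma_j^{h_n}$. For large $n_0$ this is at most $\varepsilon h_n$.

Apply Lemma 4 to $\Lambda/\rho_n$, starting at $\theta(t_2)/\rho_n$, which is allowed because $\|v\|<4$. We obtain gradient steps for $f+\Xi$ that stay within $C_0\rho_n$ of $\Lambda$ and end within $C_0\rho_n$ of $B'$. Their number is $O(h_n^{-2}\rho_n^{-3})=O(\rho_n^{-5})$. Their sizes are $O(h_n\rho_n^{2-r})=O(\rho_n^{1-4\delta})$, and each moves the point by at most $\rho_n$.

*Return to the ramp.* These iterates lie in $\mathcal G$, except for those that are within $C_0\rho_n$ of the last segment of $\Gamma^*$ and satisfy $\eta-\Xi\le1$. The final iterate is not in $\mathcal G$, since $\eta(B')=27/28$. Stop at the first iterate $\theta^*\notin\mathcal G$. All steps up to $\theta^*$ are gradient steps for $L$.

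On the last segment, $(\eta-\Xi)(B+te_2)=1+t/7$. So $\theta^*$ is within $O(\rho_n)$ of $[B,B']$, and its predecessor, which lies in $\mathcal G$, satisfies $\eta-\Xi>1$. It follows that

$$1-\rho_n<(\eta-\Xi)(\theta^*)\le1,\qquad \|\theta^*-B\|\le C_0\rho_n+7(C_0+1)\rho_n .$$

Thus $\theta^*-tv\in\mathcal X_n$ for all small $t>0$.

Near each iterate before $\theta^*$, $L$ equals $\eta$ or one of the functions $f+U_j+V$. Their Hessians are bounded independently of $n_0$, so the sequence is regular for large $n_0$. The map from the initial point to the final point is then a local diffeomorphism. Hence an arbitrarily small change of the initial point puts the final point in $\mathcal X_n$. $\square$

**Proof of Theorem 4.** Start with $\mathcal O_{n_0}=\mathcal X_{n_0}$ and $k_{n_0}=0$. Suppose that $\alpha_k$ has been chosen for $k<k_{n-1}$, and that every $\theta_0$ in a nonempty open set $\mathcal O_{n-1}$ generates a regular sequence with $\theta_{k_{n-1}}\in\mathcal X_{n-1}$.

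These final points form an open set, to which we apply Lemma 5. This defines the step sizes up to some index $k_n$. On a nonempty open subset of $\mathcal O_{n-1}$, the new loop is regular, stays within $\rho_n$ of the loop given by the lemma, and ends in $\mathcal X_n$.

The set $\{\operatorname{diam}D_L<1/n\}$ is open, because $D_L$ is locally bounded with closed graph. It is dense, because $D_L$ is a singleton almost everywhere. Its preimages under the local diffeomorphisms $\theta_0\mapsto\theta_k$ are therefore open and dense. So we can shrink the subset to a nonempty open set $\mathcal O_n$, with compact closure in $\mathcal O_{n-1}$, on which

$$\operatorname{diam}D_L(\theta_k)<1/n\qquad\text{for all }k\le k_n .$$

Take $\theta_0\in\bigcap_n\mathcal O_n$. The resulting sequence is bounded and satisfies item 2.

We have $k_n=O(\rho_n^{-5})$. A step of the $n$th descent has index $O(\rho_{n-1}^{-5})$ and size $O(\rho_{n-1})$. A step of the $n$th ascent has index $O(\rho_n^{-5})$ and size $O(\rho_n^{5\beta})$. This proves item 1. The step sizes of the $n$th descent add up to $14+O(\rho_{n-1})$, so $\sum_k\alpha_k=\infty$.

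Every point of $[A,B]$ is an accumulation point, and $L(A+tv)=t$ for $t\in[0,1]$. This proves item 3.

Finally, conservativity along this segment shows that, for almost every $t$, all $w\in D_L(A+tv)$ satisfy $\langle w,v\rangle=1$. Such points are not critical, which proves item 4. $\square$

## 7 Conclusion

Path differentiability passes from the data of an ODE to its loss [12], but the Sard property does not. For piecewise $C^\infty$ problems, the Sard property, the convergence of the values in (2) and the criticality of all accumulation points are each guaranteed exactly when $m\le2$. From three parameters on, the restriction to essential accumulation points in [12, Corollary 7] cannot be dropped.

The examples have two limitations. Their coefficients are flat at the final time, so they say nothing about analytic or semialgebraic data. Also, the step sizes in Theorem 4 are tailored to the loss and need not be monotone. We do not know whether the same behavior occurs for $m=3$ with the prescribed steps $\alpha_k=k^{-\beta}$, or for a set of initial points of positive measure.

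## A Technical results

**Lemma 6.** *The class $\mathcal A$ is an algebra containing the restrictions of all smooth functions. It also contains $\sum_{n\ge0}\mu_nP_n(\lambda_n\theta)$ whenever the $P_n$ are periodic and bounded in each $C^k$ norm uniformly in $n$, $\lambda_n\ge2^n$, and $|\mu_n|\le\lambda_n^{-r}$ for some $r>2$.*

**Proof.** Condition (5) persists when $s$ is decreased, so $\mathcal A$ is stable under sums. Stability under products follows from the product formula for cosines and the inequality

$$1+\|\omega\pm\omega'\|\le(1+\|\omega\|)(1+\|\omega'\|).$$

A smooth function agrees on $\mathbb B$ with a smooth function of large period, whose Fourier coefficients decay faster than any power.

For the last assertion, take $2<s<r$ and expand each $P_n$ in Fourier series. The sum in (5) is at most

$$\sum_n\lambda_n^{(s-r)\varepsilon}\sum_{k\in\mathbb Z^m}\big(|\hat P_n(k)|(1+\|k\|)^s\big)^\varepsilon .$$

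The inner sums are bounded uniformly in $n$, so this is finite. $\square$

The next lemma is a variant of the mixing lemma for DC functions in [17].

**Lemma 7.** *Let $\mathcal F$ be a finite family of piecewise $C^2$ functions, and let $\mathcal K$ be a closed ball. There is a Lipschitz function $\varphi$ on $\mathcal K$ such that $\varphi\pm u$ is convex for all $u\in\mathcal F$, and*

$$\varphi(x+y)+\varphi(x-y)-2\varphi(x)\ge|\langle\nabla u_i(x)-\nabla u_j(x),y\rangle|$$

*whenever $x\pm y\in\mathcal K$ and $u_i,u_j$ are pieces of $u$ active at $x$.*

**Proof.** Write $\Delta^2$ for the second difference at $x$ with increment $y$. For a $C^2$ function $\psi$, Taylor's formula gives, uniformly on $\mathcal K$,

$$\Delta^2|\psi|\ge2\max\{|\psi(x)|,\,|\langle\nabla\psi(x),y\rangle|\}-2|\psi(x)|-O(\|y\|^2).$$

Given $C'>0$, it follows that for large $C$ the function

$$\varphi(x)=\sum_{u\in\mathcal F}\sum_{i<j}|u_i(x)-u_j(x)|+C\|x\|^2$$

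satisfies $\Delta^2\varphi\ge|\langle\nabla u_i(x)-\nabla u_j(x),y\rangle|+C'\|y\|^2$ for all active pairs, including $i=j$.

For small $y$, we have $u(x+y)=u_i(x+y)$ and $u(x-y)=u_j(x-y)$ for some pieces active at $x$. Hence

$$|\Delta^2u|\le|\langle\nabla u_i(x)-\nabla u_j(x),y\rangle|+C'\|y\|^2,$$

provided $C'$ bounds the Hessians of the pieces. So $\Delta^2(\varphi\pm u)\ge0$ at each interior point, for all small $y$.

A continuous function with this property is convex. Otherwise, on some segment, its difference with the chord would have a positive interior maximum, and the inequality would fail at the first maximizer. $\square$
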